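# A Cube-Root Law for Transport-Based Alignment of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The transport divergence $d_T$ of Aldroubi et al. attaches a probability measure to each time series and aligns two series by optimal transport between their measures. It vanishes whenever Continuous Dynamic Time Warping (CDTW) does. In this paper we ask how well any method of this kind can align two signals whose CDTW is a small positive number $\varepsilon$. For Lipschitz signals, we show that $d_T$ need not tend to zero with $\varepsilon$. Replacing total variation by $3/2$-variation gives a mismatch of at most $5\varepsilon^{1/3}$, still in $O(N\log N)$ time for $N$ samples. We prove that no choice of measures improves this order. We also determine the optimal exponent for all Hölder classes and all $L^r$ versions of CDTW, including the Fréchet distance. Finally, we show that a random seed shared by all signals lowers the mismatch for Lipschitz signals to order $\varepsilon^{1/2}$, which even the best pairwise alignment cannot improve in general.

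## 1 Introduction

Time series from one class often differ mainly by a deformation of time. Dynamic Time Warping (DTW) [2] removes this deformation by solving an optimization problem for each pair of signals, which makes nearest neighbor classification expensive.

Aldroubi et al. [1] avoid the pairwise optimization. They give each signal $s$ the density $|s'|/\|s'\|_1$ and align two signals by the optimal transport map between their densities. The resulting divergence $d_T$ vanishes on signals that differ only by warping. In other words, $CDTW=0$ implies $d_T=0$, and this yields a classification guarantee without noise.

The speed of their method does not depend on the particular density. It comes from computing the measure of each signal from that signal alone. We call any such rule a *clock*, and we ask what this restriction costs once noise is present. If $CDTW(s,\phi)\le\varepsilon$, how large can the mismatch of the transport alignment be, and which clock makes it smallest?

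Three lines of work are related to this question. The first concerns canonical parametrizations of curves. Morse [3] and Hoehn, Oversteegen and Tymchatyn [4] constructed parametrizations that vary continuously with the curve. Aizenman and Burchard [5] studied the regularity attainable for a single curve, and parametrization by $q$-variation is standard in rough path theory [6, 7]. To our knowledge, the optimal dependence on the curve has not been determined. Our upper bound gains stability by raising an exponent, as in the stability theorem for total persistence [8].

The second concerns hashing. Driemel and Silvestri [9] snap a curve to a random grid and delete repeated vertices. For DTW and the discrete Fréchet distance, this loses a factor linear in the number of vertices. Related sketches appear in [10], and [11] processes strings separately with a shared seed to approximate edit distance. Our randomized construction combines the snapping of [9] with the Hellinger-distance argument behind spherical cubes [12], correlated sampling [13], and hierarchical random partitions [14]. Its bound does not depend on the number of vertices.

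The third consists of recent work on elastic divergences, including diffeomorphic warping [15], Hellinger elasticity [16], and the approximation of CDTW and its comparison with the Fréchet distance [17]. These methods optimize over each pair of signals, so they are not subject to the restriction studied here.

**Summary of contributions:**

- We show that the best deterministic clock on Lipschitz signals has worst-case mismatch of order $CDTW^{1/3}$, and that the $3/2$-variation attains it. Theorem 4.1.1.
- We find the optimal exponent and an optimal clock for every Hölder class and every $L^r$ cost. Theorem 4.1.2.
- We show that $d_T$ has no such guarantee in general, but that its clock is optimal on signals with at most $CDTW^{-1/3}$ monotone pieces. Example 3.2.2 and Theorem 4.1.3.
- We construct a random clock with mismatch of order $CDTW^{1/2}$, which is also optimal. Theorem 4.2.1.

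**Organization of the paper:** Section 2 fixes notation. Section 3 defines clocks and the new divergences. Section 4 states the results and a consequence for classification. The proofs are in Section 5, with one standard lemma in the Appendix.

**Keywords:** Continuous Dynamic Time Warping, Optimal Transport, Fréchet Distance, $q$-Variation, Stability.

## 2 Preliminaries

### 2.1 The CDTW divergence

A *signal* is a continuous function $s:[0,1]\to\mathbb R$. For $1\le p<\infty$, let $\mathcal H_p$ be the set of signals satisfying
$$|s(t)-s(t')|\le|t-t'|^{1/p}.$$
Thus $\mathcal H_1$ consists of the 1-Lipschitz signals.

**Definition 2.1.1.** A *warping path* is a pair of non-decreasing functions $g_1,g_2:[0,2]\to[0,1]$ with $g_1(\tau)+g_2(\tau)=\tau$. For $1\le r\le\infty$, set
$$CDTW_r(s,\phi)=\min_{(g_1,g_2)}\|s\circ g_1-\phi\circ g_2\|_{L^r[0,2]}.$$

The functions $g_1,g_2$ are 1-Lipschitz and onto, and the minimum exists by the Arzelà–Ascoli theorem. For $r=1$ this is the divergence $CDTW$ of [1], with paths parametrized by arc length. The piecewise smooth paths used there are dense and give the same value.

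For $r=\infty$ we obtain the Fréchet distance $\mathrm{Fr}$. It is a pseudometric, and it equals $\inf_g\|s-\phi\circ g\|_\infty$ over increasing homeomorphisms $g$ of $[0,1]$.

We write $s\sim\phi$ when these quantities vanish. As in [1], the equivalence classes are called *atomic classes*.

### 2.2 One-dimensional transport and $q$-variation

Let $\mu$ be a probability measure on $[0,1]$ with distribution function $F$. Its quantile function is $Q(u)=\inf\{t:F(t)>u\}$, with $\inf\emptyset=1$. The optimal transport plan between two such measures matches their $u$-quantiles for every $u$.

For $q\ge1$, the running $q$-variation of a function $f$ is
$$V_q(f;t)=\sup_{0\le t_0\le\dots\le t_k\le t}\ \sum_i|f(t_i)-f(t_{i-1})|^q.$$
We write $V_q(f)$ for its value on the whole domain. It is unchanged by warping, and
$$V_q(f;t')-V_q(f;t)\ge|f(t')-f(t)|^q\qquad(t\le t').\tag{1}$$
If $f$ is continuous and $V_q(f)<\infty$, then $V_q(f;\cdot)$ is continuous [6, Proposition 5.8]. For $s\in\mathcal H_p$ and $q\ge p$ we have $V_q(s)\le1$.

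## 3 Clock Model and Alignment Problem

### 3.1 Proposed model

**Definition 3.1.1.** A *clock* on a set of signals assigns to each $s$ a probability measure $\mu_s$ on $[0,1]$, with quantile function $Q_s$, subject to two conditions.

- **(C1)** The signal $s$ is constant on every open interval of $\mu_s$-measure zero.
- **(C2)** The *normal form* $\hat s=s\circ Q_s$ satisfies $\hat s=\hat\phi$ whenever $s\sim\phi$.

The clock is *atomless* if every $\mu_s$ is. Its *mismatch* and its *transport divergence* are
$$D(s,\phi)=\|\hat s-\hat\phi\|_\infty,\qquad d(s,\phi)=\Big(\int_0^1|\hat s-\hat\phi|^2\sqrt{Q_s'Q_\phi'}\,du\Big)^{1/2}.$$

Condition (C1) says that no part of the signal is skipped. It makes $\hat s$ continuous and equivalent to $s$. Condition (C2) says that transport aligns equivalent signals perfectly. No continuity or computability is required of a clock.

The mismatch $D$ is a pseudometric. The Cauchy–Schwarz inequality and $\hat s\sim s$ give
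$$d\le D,\qquad \tfrac12CDTW\le\mathrm{Fr}\le D.\tag{2}$$

**Remark 3.1.2.** Every choice of one representative $\hat s$ per atomic class comes from a clock. Take a path with $s\circ g_1=\hat s\circ g_2$, and let $\mu_s$ be the image of the measure $dg_2$ under $g_1$. Then $s\circ Q_s=\hat s$. If an open interval $U$ has measure zero, then $g_2$ is constant on $g_1^{-1}(U)$, which gives (C1).

**Problem 3.1.3 (Alignment problem).** Find the clock that minimizes the largest value of $D(s,\phi)$ over pairs $s,\phi\in\mathcal H_p$ with $CDTW_r(s,\phi)\le\varepsilon$.

### 3.2 The $q$-variation divergences

**Definition 3.2.1.** For $q\ge p$, the *$q$-variation clock* on $\mathcal H_p$ has distribution function
$$F_s(t)=V_q(s;t)/V_q(s),$$
with $F_s(t)=t$ for constant signals. We denote its mismatch and transport divergence by $D_q$ and $d_q$.

This clock is atomless. Condition (C1) follows from (1), and (C2) from invariance under warping. For $q=1$, the density of $\mu_s$ is $|s'|/\|s'\|_1$. For the signals considered in [1], the substitution $x=Q_s(u)$ shows that $d_1=d_T$.

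**Example 3.2.2 ($d_T$ is unstable).** Let $s(t)=(t-\frac12)_+$. Obtain $\phi_N$ from $s$ by filling $[0,\frac12]$ with $N$ equal triangular teeth of slopes $\pm1$. Both signals lie in $\mathcal H_1$, and the diagonal path gives $CDTW(s,\phi_N)\le1/(8N)$.

For the total variation clock, however, $\hat s(u)=u/2$ and $Q_s'=\frac12$, while $\hat\phi_N=\phi_N$ and $Q_{\phi_N}'=1$. Hence
$$d_T(s,\phi_N)^2\longrightarrow\frac1{\sqrt2}\int_0^1\Big(\frac u2-\big(u-\tfrac12\big)_+\Big)^2du=\frac1{48\sqrt2}>0.$$

**Proposition 3.2.3 (Computational cost – Proof in Section 5.4).** Let $s$ interpolate samples $y_0,\dots,y_N$ linearly. The values of $V_q(s;\cdot)$ at all sample times can be computed with $O(N\log N)$ comparisons, arithmetic operations and $q$-th powers. For two such signals in $\mathcal H_1$ on a uniform grid, the same cost gives $D_q$ to within $2/N$.

## 4 Relation between Transport Divergences and CDTW, and Classification with Noise

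Throughout, $0<\varepsilon\le1$. The letters $c$ and $C$ denote positive constants that depend at most on $p$ and $r$.

### 4.1 Deterministic clocks

**Theorem 4.1.1 (Cube-root law – Proof in Sections 5.1 and 5.2).**

(a) If $s,\phi\in\mathcal H_1$ and $CDTW(s,\phi)\le\varepsilon$, then
$$d_{3/2}(s,\phi)\le D_{3/2}(s,\phi)\le5\varepsilon^{1/3}.$$

(b) For every clock on $\mathcal H_1$ there are $s,\phi\in\mathcal H_1$ with $CDTW(s,\phi)\le\varepsilon$ and $D(s,\phi)\ge c\varepsilon^{1/3}$. If the clock is atomless, they can be chosen so that also $d(s,\phi)\ge c\varepsilon^{1/3}$.

The obstruction behind (b) is a closed loop of signals. Grow teeth at the left end of a comb, then erase as many at the right end. The comb returns to itself, but each surviving tooth has moved many places. If every step is aligned well, a tooth moves by at most one place per step. The same loop gives the optimal exponent in general.

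**Theorem 4.1.2 (General exponents – Proof in Sections 5.1 and 5.2).** For $1\le p<\infty$ and $1\le r\le\infty$, let
$$q=p+\frac r{p+r},\qquad\kappa=\frac1{p+1+p^2/r},$$
with the limiting values when $r=\infty$.

(a) If $s,\phi\in\mathcal H_p$ and $CDTW_r(s,\phi)\le\varepsilon$, then $D_q(s,\phi)\le25\varepsilon^\kappa$. This also holds for signals with values in any normed space.

(b) For every clock on $\mathcal H_p$ there are $s,\phi\in\mathcal H_p$ with $CDTW_r(s,\phi)\le\varepsilon$ and $D(s,\phi)\ge c\varepsilon^\kappa$. For atomless clocks the same holds for $d$.

| Signals | Cost | Optimal clock $q$ | Optimal exponent $\kappa$ |
|---|---|---|---|
| Lipschitz | $CDTW$ | $3/2$ | $1/3$ |
| Lipschitz | $CDTW_2$ | $5/3$ | $2/5$ |
| Lipschitz | Fréchet | $2$ | $1/2$ |
| $\frac12$-Hölder | $CDTW$ | $7/3$ | $1/7$ |

The next result identifies a regime in which the clock of [1] cannot be improved.

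**Theorem 4.1.3 (Few monotone pieces – Proof in Sections 5.1 and 5.2).** Consider signals in $\mathcal H_1$ with at most $n$ monotone pieces, where $n\ge14$. If $CDTW(s,\phi)\le\varepsilon$, then $D_1(s,\phi)\le6\sqrt{n\varepsilon}$. For every clock on these signals, some pair with $CDTW(s,\phi)\le\varepsilon$ has
$$D(s,\phi)\ge c\min\{\sqrt{n\varepsilon},\ \varepsilon^{1/3}\}.$$

Thus total variation is optimal up to a constant when $n\le\varepsilon^{-1/3}$, and $3/2$-variation is optimal when $n\ge\varepsilon^{-1/3}$.

**Remark 4.1.4 (Denoising does not improve the exponent).** Let $s\mapsto\tilde s$ be any map from $\mathcal H_p$ to signals, possibly tuned to $\varepsilon$. Suppose that $\mathrm{Fr}(s,\tilde s)<\eta$ for all $s$, and that $\|\tilde s-\tilde\phi\|_\infty\le\eta$ whenever $CDTW_r(s,\phi)\le\varepsilon$.

Choose one member $s_0\in\mathcal H_p$ of each class, and a reparametrization of $s_0$ within $\eta$ of $\tilde s_0$. By Remark 3.1.2 this defines a clock, and $\|\hat s-\tilde s\|_\infty\le2\eta$ for all $s$. Its mismatch is at most $5\eta$ whenever $CDTW_r\le\varepsilon$. Hence $\eta\ge c\varepsilon^\kappa/5$.

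### 4.2 Random clocks

A *random clock* is a family of clocks indexed by a random seed. All signals use the same seed, and each is still processed alone.

**Theorem 4.2.1 (Square-root law – Proof in Section 5.3).** There is a random clock on $\mathcal H_1$, independent of $\varepsilon$, such that every pair $s,\phi\in\mathcal H_1$ with $CDTW(s,\phi)\le\varepsilon$ satisfies
$$\Pr\big[D(s,\phi)>\lambda\sqrt\varepsilon\,\big]\le C/\lambda\qquad\text{for all }\lambda>0.$$

The exponent is optimal. The zero signal and a triangular tooth of height $h$ and slopes $\pm1$ have $CDTW\le h^2$, yet every alignment of them has mismatch $h$.

This theorem is an existence result. We do not claim that the clock is atomless or efficiently computable. The optimal exponent of random clocks for $(p,r)\ne(1,1)$ is left open.

### 4.3 Classification with noise

As in [1], let each class be a finite union of atomic classes generated by templates. We take the templates in $\mathcal H_1$.

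**Corollary 4.3.1.** Suppose that every training or test signal lies in $\mathcal H_1$ and is within $CDTW$ at most $\varepsilon$ of a 1-Lipschitz warp of its template. Suppose that each template has a training sample, and that templates of different classes have Fréchet distance greater than $20\varepsilon^{1/3}$. Then the nearest neighbor rule for $D_{3/2}$ classifies every test signal correctly.

*Proof.* By Theorem 4.1.1(a) and (C2), each signal is within $5\varepsilon^{1/3}$ of its template in $D_{3/2}$. A test signal is therefore within $10\varepsilon^{1/3}$ of a sample of its own template. By (2) and the triangle inequality, it is farther than $10\varepsilon^{1/3}$ from every sample of another class. ∎

## 5 Proofs

Given two signals and a warping path, we write
$$S=s\circ g_1,\qquad P=\phi\circ g_2,\qquad e=S-P.$$
If $s,\phi\in\mathcal H_p$, then $|e(\tau)-e(\tau')|\le2|\tau-\tau'|^{1/p}$. If $p=1$, then $e$ is 1-Lipschitz, because the increments of $g_1$ and $g_2$ sum to the increment of $\tau$.

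### 5.1 Upper bounds

**Lemma 5.1.1.** For any $q\ge p$ and any warping path, let $E=\sup_\tau|V_q(S;\tau)-V_q(P;\tau)|$. Then
$$D_q(s,\phi)\le\|e\|_\infty+(2E)^{1/q}.$$

*Proof.* Put $A=V_q(S;\cdot)$ and $B=V_q(P;\cdot)$. By symmetry, assume $a=A(2)\ge b=B(2)$. If $b=0$, then $\phi$ is constant and $D_q=\|e\|_\infty$.

Otherwise $S=\hat s(A/a)$ and $P=\hat\phi(B/b)$, and
$$\Big|\frac Aa-\frac Bb\Big|\le\frac{|A-B|}a+\frac Bb\cdot\frac{a-b}a\le\frac{2E}a.$$
By (1), $|\hat s(u)-\hat s(v)|^q\le a|u-v|$. Every $u\in[0,1]$ equals $B(\tau)/b$ for some $\tau$, and then
$$|\hat\phi(u)-\hat s(u)|\le|e(\tau)|+\big|\hat s(A(\tau)/a)-\hat s(B(\tau)/b)\big|\le\|e\|_\infty+(2E)^{1/q}.\qquad∎$$

**Lemma 5.1.2.** Let $f$ be a function on $[0,2]$ with $\|f\|_{L^r}\le\varepsilon\le1$, where $r<\infty$.

(a) Suppose that $|f(\tau)-f(\tau')|\le2|\tau-\tau'|^{1/p}$, and put $m=p+r$. Then $V_m(f)^{1/m}\le8\varepsilon^{r/m}$ and $\|f\|_\infty\le9\varepsilon^{r/m}$.

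(b) If $r=1$ and $f$ is real and 1-Lipschitz, then $V_2(f)\le4\varepsilon$ and $\|f\|_\infty^2\le2\varepsilon$.

*Proof.* (a) Suppose that the increment of $f$ across an interval $I$ has size $\delta$. Then $|I|\ge(\delta/2)^p$, and $|f|\ge\delta/2$ at one endpoint. Within distance $(\delta/8)^p$ of that endpoint, $|f|\ge\delta/4$. Hence $\int_I|f|^r\ge(\delta/8)^m$. Summing over a partition gives the first bound. The second follows from $\|f\|_\infty\le\min|f|+V_m(f)^{1/m}$ and $\min|f|\le\varepsilon$.

(b) For the same interval, $\int_I|f|\ge\int_I|f||f'|\ge\delta^2/4$. Next, let $H=\|f\|_\infty$. The Lipschitz condition gives $\varepsilon\ge\int_0^2(H-t)_+\,dt$. This forces $H\le2$, and the integral is then $H^2/2$. ∎

**Proof of Theorem 4.1.2(a).** Take an optimal path. First let $r<\infty$, and put $m=p+r$ and $\theta=r/m$. The choice of $q$ gives
$$q-1=p(1-1/m),\qquad\kappa=\theta/q.$$

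Let $a_i$ and $b_i$ be the increments of $S$ and $P$ along a partition of $[0,\tau]$. Since $s\in\mathcal H_p$, we have $\sum|a_i|^p\le1$. Convexity and Hölder's inequality give
$$\sum|a_i|^q-\sum|b_i|^q\le q\sum|a_i|^{q-1}|a_i-b_i|\le q\Big(\sum|a_i|^p\Big)^{1-1/m}V_m(e)^{1/m}.$$
Taking suprema and exchanging the two signals, we obtain
$$E\le q\,V_m(e)^{1/m}.\tag{3}$$
By Lemma 5.1.2(a), $E\le8q\varepsilon^\theta$ and $\|e\|_\infty\le9\varepsilon^\theta$.

For $r=\infty$ we have $q-1=p$, and the convexity inequality gives $E\le2q\varepsilon$. The same two bounds therefore hold with $\theta=1$.

Lemma 5.1.1 now gives
$$D_q\le9\varepsilon^\theta+(16q)^{1/q}\varepsilon^{\theta/q}\le25\varepsilon^\kappa.$$
Every step remains valid with a norm in place of the absolute value. ∎

**Proof of Theorem 4.1.1(a).** Here $m=2$ and $q=3/2$. By (3) and Lemma 5.1.2(b), $E\le3\sqrt\varepsilon$. Hence
$$D_{3/2}\le\sqrt{2\varepsilon}+(6\sqrt\varepsilon)^{2/3}\le5\varepsilon^{1/3}.\qquad∎$$

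**Proof of the upper bound in Theorem 4.1.3.** The value $V_1(S;\tau)$ is attained by a partition into at most $n$ intervals, and likewise for $P$. By Cauchy–Schwarz, $E\le\sqrt{nV_2(e)}\le2\sqrt{n\varepsilon}$. Lemma 5.1.1 gives $D_1\le\sqrt{2\varepsilon}+4\sqrt{n\varepsilon}\le6\sqrt{n\varepsilon}$. ∎

### 5.2 Lower bounds

**Lemma 5.2.1.** Let $k\ge2$ be even, let $0<h\le(16k)^{-1/p}$, and put $\delta=2h/k$. Consider any clock on the signals of $\mathcal H_p$ with at most $6k+2$ monotone pieces. There are two such signals with
$$CDTW_r(s,\phi)\le(2k\delta^p)^{1/r}\delta,\qquad D(s,\phi)>h/4.$$
If the clock is atomless, then also $d(s,\phi)\ge h/6$.

*Proof.* **Step 1: A loop of combs.** A *tooth* of height $x\ge0$ is the function $x-|t|^{1/p}$ on $[-x^p,x^p]$. A *comb* is a concatenation of teeth, in which teeth of height zero take no time. A comb is the maximum of translates of the functions $x-|t|^{1/p}$, so it is $1/p$-Hölder with constant one.

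For $0\le j\le k$, let $z_j$ be the comb whose teeth, numbered $1,\dots,3k+1$, have heights
$$\underbrace{\min\{j\delta,h\}}_{\text{teeth }1,\dots,k},\qquad\underbrace{h}_{\text{teeth }k+1,\dots,2k+1},\qquad\underbrace{\min\{(k-j)\delta,h\}}_{\text{teeth }2k+2,\dots,3k+1}.$$
Its domain is $[0,T_j]$, where $T_j\le8kh^p\le\frac12$. Both $z_0$ and $z_k$ consist of $2k+1$ teeth of height $h$, so $z_0=z_k$.

Stretch $z_j$ linearly to $[0,1]$ and let $\hat z_j$ be its normal form. A comb is constant on no interval. Hence (C1) gives $\hat z_j=z_j\circ R_j$ for a continuous non-decreasing surjection $R_j:[0,1]\to[0,T_j]$.

Consider two consecutive combs. They share $2k+1$ adjacent teeth of height $h$, which we call *fixed*. The remaining $k$ teeth are *moving*. They have height $y+\delta$ in one comb, denoted $z^+$, and height $y\ge0$ in the other, denoted $z^-$. The *tips* are the $k$ closed intervals on which the moving teeth of $z^+$ are at least $y$. Each tip has length $2\delta^p$. We use the superscripts $\pm$ also for $R$ and $T$.

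**Step 2: Some consecutive pair is misaligned outside the tips.** Suppose, for a contradiction, that every consecutive pair satisfies
$$|\hat z^+(u)-\hat z^-(u)|\le h/4\quad\text{whenever }R^+(u)\text{ is outside the tips.}\tag{4}$$
Let $u^\pm(a)$ be the first time at which $\hat z^\pm$ reaches the peak of the fixed tooth $a$. We claim that, at time $u^+(a)$, the signal $\hat z^-$ is inside its own tooth $a$.

Suppose first that $y<3h/4$. At each of the $2k+1$ times $u^+(a)$, (4) gives $\hat z^-\ge3h/4>y$, so $\hat z^-$ is in a fixed tooth. Between two consecutive such times, $\hat z^+$ has a zero outside the tips, and there $\hat z^-\le h/4$. Teeth are unimodal, so these times fall in distinct teeth of $\hat z^-$. There are exactly $2k+1$ fixed teeth, and the claim follows.

Suppose next that $y\ge3h/4$. To the times $u^+(a)$ add one time in each moving tooth at which $\hat z^+=2h/3$. These times, and all zeros of $\hat z^+$, are outside the tips. By (4), $\hat z^->h/4$ at all $3k+1$ chosen times, while $\hat z^-\le h/4$ somewhere between any two of them. They therefore fall in the $3k+1$ teeth of $\hat z^-$ in order. This proves the claim.

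For adjacent fixed teeth, the claim gives both $u^-(a-1)<u^+(a)$ and $u^+(a-1)<u^-(a)$. The teeth $k+1,\dots,2k+1$ are fixed in every pair. Writing $u_j(a)$ for their peak times in $\hat z_j$, we get
$$u_k(k+1)<u_{k-1}(k+2)<\dots<u_0(2k+1).$$
But $\hat z_0=\hat z_k$, and both ends of this chain are the peak time of the $(k+1)$-st nonzero tooth of that signal. This is a contradiction.

Thus (4) fails for some pair. By continuity there is an interval $J$ of positive length on which $|\hat z^+-\hat z^-|>h/4$, and such that $R^+(J)$ avoids the tips.

**Step 3: Slowing down on $J$.** Let $\Theta$ be the distribution function of the uniform measure on $J$, and put
$$Q^\pm=R^\pm+(1-T^\pm)\Theta.$$
These functions map $[0,1]$ onto itself, and $Q^\pm-R^\pm$ is non-decreasing. Hence there are non-decreasing 1-Lipschitz maps $\rho^\pm$ with $\rho^\pm\circ Q^\pm=R^\pm$.

Set $s=z^+\circ\rho^+$ and $\phi=z^-\circ\rho^-$. These signals lie in $\mathcal H_p$ and have at most $6k+2$ monotone pieces. By (C2) their normal forms are $\hat z^+$ and $\hat z^-$, so $D(s,\phi)>h/4$.

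Since $R^+(J)$ avoids the tips, $s$ still spends time $2\delta^p$ in each tip. Match equal heights on corresponding sides of corresponding teeth, and hold $\phi$ still while $s$ crosses a tip. Along this path $e$ vanishes outside a set of length $2k\delta^p$, and $|e|\le\delta$. This proves the bound on $CDTW_r$.

Finally, suppose that the clock is atomless. Then $R^\pm$ is strictly increasing, so neither $s$ nor $\phi$ is constant on an interval. We have $s\circ Q_s=\hat s=s\circ Q^+$, where both $Q_s$ and $Q^+$ are continuous surjections. Comparing running total variations gives $Q_s=Q^+$, and likewise $Q_\phi=Q^-$. Both derivatives are at least $1/(2|J|)$ almost everywhere on $J$. Therefore
$$d(s,\phi)^2\ge\tfrac12(h/4)^2\ge(h/6)^2.\qquad∎$$

**Proof of Theorems 4.1.1(b) and 4.1.2(b).** Take $h=(16k)^{-1/p}$, so that $\delta=32h^{p+1}$. Lemma 5.2.1 then gives
$$CDTW_r(s,\phi)\le Ch^{p+1+p^2/r}=Ch^{1/\kappa}.$$
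Choose the least even $k\ge2$ for which the right side is at most $\varepsilon$. Consecutive even values of $k$ change $h$ by a factor of at most two, so $h\ge c\varepsilon^\kappa$. ∎

**Proof of the lower bound in Theorem 4.1.3.** Let $k$ be the largest even integer not exceeding $\min\{(n-2)/6,\,2\varepsilon^{-1/3}\}$. Then $k\ge2$ and $k\ge c\min\{n,\varepsilon^{-1/3}\}$. Put $h=\sqrt{k\varepsilon}/50$, so that $hk\le1/16$. Lemma 5.2.1 gives $CDTW\le8h^2/k\le\varepsilon$ and $D>h/4$. ∎

### 5.3 The random clock

We first round each signal to a random finite word, in such a way that close signals have close laws. Correlated sampling then makes the words equal with high probability. Finally, we assemble the words from all scales into a normal form.

Let $f:I\to[0,\pi/2]$ be continuous on an interval $I$. Define
$$\chi(f)=\inf\prod_{i=0}^k\cos(y_{i+1}-y_i),\qquad\alpha(f)=\arccos\chi(f).$$
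The infimum is over all $k\ge0$ and $t_1\le\dots\le t_k$ in $I$, with $y_i=f(t_i)$ and $y_0=y_{k+1}=0$.

**Lemma 5.3.1.**

(a) If $f$ attains $\pi/2$, then $\chi(f)=0$.

(b) We have $\chi(f)=\prod_J\chi(f|_J)$, where $J$ ranges over the components of $\{f>0\}$.

(c) For two such functions on $I$,
$$|\alpha(f_1)-\alpha(f_2)|^2\le V_2(f_1-f_2)+2\|f_1-f_2\|_\infty^2.$$

*Proof.* For (a), use a single time at which $f=\pi/2$.

For (b), note that $\cos(x-y)\ge\cos x\cos y$ on $[0,\pi/2]^2$. Inserting a zero of $f$ between two times in different components therefore does not increase the product. After these insertions, the product splits into one factor for each component visited, and the factors can be minimized separately.

For (c), consider the map
$$(\vartheta_0,\dots,\vartheta_k)\longmapsto\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$$
into a unit sphere. Its partial derivatives are orthonormal, so it is 1-Lipschitz from the Euclidean distance to the angular distance. The angle to the image of the origin is $\arccos\prod_i\cos\vartheta_i$, which is therefore 1-Lipschitz too. Apply this to the increments of $f_1$ and $f_2$ at the same times, and take suprema. The first and last increments account for the term $2\|f_1-f_2\|_\infty^2$. ∎

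Fix $0<\Delta\le1$, and let
$$\psi(y)=\frac\pi2\Big(1-\frac4\Delta\operatorname{dist}(y,\Delta\mathbb Z)\Big)_+.$$
This function has Lipschitz constant $L=2\pi/\Delta$. On each component $J$ of $\{\psi\circ s>0\}$, the signal $s$ is within $\Delta/4$ of a single point of $\Delta\mathbb Z$, which we call the *letter* of $J$.

Form a random word $(\ell_0,\ell_1,\dots,\ell_M)$ as follows.

1. Set $\ell_0=\Delta\lfloor s(0)/\Delta+U\rfloor$, with $U$ uniform on $[0,1)$.
2. Independently retain each component $J$ with probability $1-\chi(\psi\circ s|_J)^2$.
3. List the letters of the retained components in time order and merge consecutive repetitions. This gives $\ell_1,\dots,\ell_M$.

Let $\pi_s$ be the law of this word. By uniform continuity, the letters of all the components change only finitely many times, so $\pi_s$ has finite support. It is unchanged by warping, so it depends only on the atomic class of $s$. For a word $w$, let $\bar w$ be the piecewise linear signal through its letters.

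**Lemma 5.3.2.**

(a) Every $w$ in the support of $\pi_s$ satisfies $\mathrm{Fr}(s,\bar w)\le2\Delta$.

(b) If $s,\phi\in\mathcal H_1$ and $CDTW(s,\phi)\le\varepsilon$, then the total variation distance between $\pi_s$ and $\pi_\phi$ is at most $24\sqrt\varepsilon/\Delta$.

*Proof.* (a) Let $t_0=0$. Choose times $0<t_1<\dots<t_M$, with $t_i$ in a retained component contributing $\ell_i$. Then $|s(t_i)-\ell_i|<\Delta$ for every $i$.

By Lemma 5.3.1(a), every component on which $s$ meets $\Delta\mathbb Z$ is retained. Hence on $[t_i,t_{i+1}]$ the signal meets no grid point other than $\ell_i$ and $\ell_{i+1}$. It follows that $|\ell_{i+1}-\ell_i|\le\Delta$, and that $s$ stays within $\Delta$ of the segment joining these letters. Similarly, $s$ stays within $\Delta$ of $\ell_M$ after $t_M$. Interpolating the points $(t_i,\ell_i)$, and staying constant after $t_M$, gives a signal equivalent to $\bar w$ and within $2\Delta$ of $s$.

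(b) We may assume $24\sqrt\varepsilon<\Delta$. Take an optimal path and construct the two words from $S$ and $P$. By Lemma 5.1.2(b),
$$\|e\|_\infty\le\sqrt{2\varepsilon}<\Delta/4.$$
The laws of the initial letters differ by at most $\sqrt{2\varepsilon}/\Delta$ in total variation.

For the remaining letters, let $Z=\{\tau:S(\tau)\in\Delta(\mathbb Z+\frac12)\}$. Both $\psi\circ S$ and $\psi\circ P$ vanish on $Z$. On each component $I$ of $[0,2]\setminus Z$, the signal $S$ is within $\Delta/2$ of one grid point, and $P$ is within $3\Delta/4$ of the same point. This point is the only letter that either signal can contribute on $I$.

Since repetitions are merged, the remaining letters of both words are given by the same function of independent bits, one for each $I$. The bit records whether any component inside $I$ was retained. By Lemma 5.3.1(b), it is zero with probability $\cos^2\alpha_I$ for $S$ and $\cos^2\beta_I$ for $P$, where
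$$\alpha_I=\alpha(\psi\circ S|_I),\qquad\beta_I=\alpha(\psi\circ P|_I).$$
The Hellinger affinity of the two product laws is $\prod_I\cos(\alpha_I-\beta_I)$. Their total variation distance is therefore at most
$$\Big(1-\prod_I\cos^2(\alpha_I-\beta_I)\Big)^{1/2}\le\Big(\sum_I(\alpha_I-\beta_I)^2\Big)^{1/2}.\tag{5}$$

Put $f=\psi\circ S-\psi\circ P$. The function $f/L$ is 1-Lipschitz and satisfies $|f/L|\le|e|$. Lemma 5.1.2(b) gives
$$V_2(f)\le4L^2\varepsilon,\qquad\|f\|_\infty^2\le2L^2\varepsilon.$$

If $Z$ is nonempty, then $f$ vanishes at an endpoint of every $I$, so $\sup_I|f|^2\le V_2(f|_I)$. By Lemma 5.3.1(c), the sum in (5) is at most $3\sum_IV_2(f|_I)\le3V_2(f)$. If $Z$ is empty, the sum has one term, which is at most $V_2(f)+2\|f\|_\infty^2$. In both cases it is at most $12L^2\varepsilon$.

The total variation distance between the words is thus at most $(\sqrt2+2\pi\sqrt{12})\sqrt\varepsilon/\Delta\le24\sqrt\varepsilon/\Delta$. ∎

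**Proof of Theorem 4.2.1.** **Step 1: Words at all scales.** Let $\Delta_j=2^{-j}$ for $j\ge0$. At scale $\Delta_j$, use Lemma 6.1 to draw a word $W_j(s)$ of law $\pi_s$ from a seed common to all signals. For every seed, $W_j(s)$ depends only on the atomic class of $s$. Lemma 5.3.2 gives
$$\mathrm{Fr}\big(s,\overline{W_j(s)}\big)\le2\Delta_j,\qquad\Pr[W_j(s)\ne W_j(\phi)]\le48\sqrt\varepsilon/\Delta_j.\tag{6}$$

**Step 2: The normal form.** Call a sequence of words $(w_0,\dots,w_j)$ *admissible* if $\mathrm{Fr}(\bar w_{i-1},\bar w_i)\le6\Delta_i$ for $1\le i\le j$. By induction on $j$, fix for each admissible sequence a signal $\zeta(w_0,\dots,w_j)\sim\bar w_j$ such that
$$\|\zeta(w_0,\dots,w_j)-\zeta(w_0,\dots,w_{j-1})\|_\infty\le7\Delta_j\qquad(j\ge1).$$
This is possible by the description of $\mathrm{Fr}$ through homeomorphisms. These countably many choices do not involve any input signal.

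By (6), the sequence $(W_0(s),\dots,W_j(s))$ is admissible. Hence the uniform limit
$$\hat s=\lim_{j\to\infty}\zeta(W_0(s),\dots,W_j(s))$$
exists, and it lies within $7\Delta_j$ of the $j$-th term. Since $\mathrm{Fr}(\hat s,s)\le9\Delta_j$ for every $j$, we have $\hat s\sim s$. By Remark 3.1.2, each seed defines a clock.

**Step 3: The tail bound.** If $W_i(s)=W_i(\phi)$ for all $i\le j$, then $D(s,\phi)\le14\Delta_j$. Summing (6) over $i\le j$ gives
$$\Pr[D(s,\phi)>14\Delta_j]\le96\sqrt\varepsilon/\Delta_j.$$
For $0<t\le14$, choose $j$ with $t/2<14\Delta_j\le t$. Then $\Pr[D>t]\le C\sqrt\varepsilon/t$.

For $t>14$ the probability is zero. Indeed, both signals are 1-Lipschitz, so $D\le|s(0)-\phi(0)|+2\le\sqrt2+2$. Taking $t=\lambda\sqrt\varepsilon$ completes the proof. ∎

### 5.4 Computing the $q$-variation clock

Algorithms for the $q$-variation of a sample are studied in [18]. We use the upper-envelope structure commonly known as the Li Chao tree.

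**Proof of Proposition 3.2.3.** Once each partition point is assigned to a linear piece of $s$, the sum defining $V_q$ is a convex function of the points. Its maximum is therefore attained at sample times. The required values satisfy $v_0=0$ and
$$v_j=\max_{i<j}\varphi_i(y_j),\qquad\varphi_i(y)=v_i+|y-y_i|^q.$$
Since $|y|^q$ is convex, every difference $\varphi_i-\varphi_{i'}$ is monotone, in a direction determined by the order of $y_i$ and $y_{i'}$.

Build a balanced search tree whose keys are the sample values, and store at most one function per node. Insert each new function at the root. At an occupied node, keep the function that is larger at the node's key. The other can exceed it on only one side of that key, so pass it to the corresponding child, or discard it if there is none. The maximum of all inserted functions at any key is then attained on the search path to that key. Each insertion and each query costs $O(\log N)$.

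For nonconstant $s$, the normal form passes through the points $(v_j/v_N,y_j)$ and is monotone between them. For $s\in\mathcal H_1$ on a uniform grid, linear interpolation of these points has error at most $1/N$. Merging the breakpoints of the two interpolants gives $D_q$ to within $2/N$ in linear time. ∎

## 6 Appendix: Correlated Sampling

The following fact is standard; see [13].

**Lemma 6.1.** Let $\Omega$ be countable. From one random seed, one can draw an element $W(\pi)$ of law $\pi$ for every finitely supported law $\pi$ on $\Omega$, so that
$$\Pr[W(\pi)\ne W(\pi')]\le2\eta,$$
where $\eta$ is the total variation distance between $\pi$ and $\pi'$.

*Proof.* Take independent standard exponential variables $(X_w)_{w\in\Omega}$. Let $W(\pi)$ minimize $X_w/\pi(w)$ over the support of $\pi$, breaking ties by a fixed order. Then $W(\pi)$ has law $\pi$. For $w$ in both supports,
$$\Pr[W(\pi)=W(\pi')=w]=\Big(\sum_v\max\Big\{\frac{\pi(v)}{\pi(w)},\frac{\pi'(v)}{\pi'(w)}\Big\}\Big)^{-1}\ge\frac{\min\{\pi(w),\pi'(w)\}}{1+\eta}.$$
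Summing over $w$ gives agreement with probability at least $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎
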